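# Learning while Experimenting on Many Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not discount needs one success from several independent exponential bandits. Each has its own costly source of information, made up of Brownian and Poisson signals. If no signal makes a belief jump down, as with the positive information of Damiano, Li and Suen, an index rule is optimal up to an arbitrarily small loss. We give the index explicitly. Information on a project is bought below a belief that depends neither on the prize nor on the other projects. The condition is sharp: any source that can make the belief jump down, and is worth using at some prize, defeats every index rule for some prior, prize and rival project. With fast negative information, computing the value to a prescribed number of digits is NP-hard. With positive information it takes polynomial time.

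**JEL classification.** C61, D83, O32

**Keywords.** Index rule, bandit superprocess, bad-news jumps, relative entropy, NP-hardness.

## 1. Introduction

The theory of independent bandits reduces a choice among many projects to a separate calculation for each (Gittins, 1979; Weitzman, 1979). This reduction presumes that there is one way to work on a project. When there are several, the project is called a superprocess, and an index rule is guaranteed only under a further condition: one way of running it must be best against every outside option (Whittle, 1980; Glazebrook, 1982). Optional information acquisition usually violates this condition. Search with nonobligatory inspection has no index solution (Doval, 2018) and is NP-hard (Fu, Li and Liu, 2023). Research has therefore concentrated on two alternatives (Nikandrova and Pancs, 2018; Ke and Villas-Boas, 2019) or on approximations (Scully and Doval, 2024; Chawla, Christou, Harlev and Scully, 2024).

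Damiano, Li and Suen (2017), henceforth DLS, study one exponential bandit about which the agent can buy information. Positive information may prove that the project is good, and is bought just before quitting. Negative information may prove that it is bad, and is bought earlier. Their solution has a curious feature: the belief at which positive information is first bought does not depend on the prize. Since a rival project acts like a reduction in the prize, this suggests a question. For which kinds of information can a firm with many projects decide how to run each one without looking at the others?

We answer it for sources that combine a Brownian signal with finitely many Poisson signals, conclusive or not. As in DLS, one success ends the problem and there is no discounting. What matters is whether some signal makes the belief jump down.

If none does, an index rule is optimal up to an arbitrarily small loss (Proposition 1). We obtain a formula for the index, and find that the threshold of DLS holds for all these sources once the arrival rate of news is replaced by a relative entropy rate (Proposition 2). Among such sources with the same cost and entropy rate, positive information is the most valuable.

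If some signal does make the belief jump down, however small or rare the jump, and the source is worth using at some prize, then every index rule fails in some problem with two projects (Proposition 3). For fast negative information, computing the value precisely is NP-hard (Proposition 4), although DLS solve each project on its own.

Several of our tools are borrowed. The upper bound in Proposition 1 is Whittle's integral (Whittle, 1980; Brown and Smith, 2013). The rising charge used to approach it follows Weber (1992); see Dumitriu, Tetali and Winkler (2003) for the undiscounted case. The absence of downward jumps is known to give explicit cutoffs for a single arm (Keller and Rady, 2010; Cohen and Solan, 2013), and Kaspi and Mandelbaum (1995) use fluctuation theory to compute indices of Lévy arms. In those three papers there is no choice of how to run an arm. Our contribution is to show that with such a choice, the absence of downward jumps is exactly what an index rule needs. The hardness proof shares with Fu, Li and Liu (2023) the use of the Partition problem and of small probabilities. Their boxes take three values, and they note that boxes with values in $\{0,1\}$ are tractable. Our projects have two states and a common prize.

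## 2. Model

There are $n$ projects with independent states. Project $i$ is in state $\mathcal G$ with probability $\gamma_i\in(0,1]$ and otherwise in state $\mathcal B$. The first success on any project pays $\pi$ and ends the problem. Quitting pays zero. There is no discounting. All other parameters may differ across projects, and we drop the subscript when discussing just one.

A project has an *arm* and a *source*. The arm has flow cost $c>0$. It succeeds at rate $\lambda>0$ in $\mathcal G$ and never in $\mathcal B$. We write $a=c/\lambda$.

The source has flow cost $k>0$. While it is on, the agent sees a Brownian motion with unit variance whose drift is $\sigma\ge0$ in $\mathcal G$ and zero in $\mathcal B$. She also sees finitely many Poisson signals, where signal $s$ has rate $\alpha_s$ in $\mathcal G$ and $\beta_s\neq\alpha_s$ in $\mathcal B$. All processes are independent given the states, and either $\sigma>0$ or there is at least one Poisson signal.

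Signal $s$ is a *bad-news jump* if $\alpha_s<\beta_s$. *Positive information* has $\sigma=0$ and one signal, with rates $(\alpha,0)$. *Negative information* has $\sigma=0$ and one signal, with rates $(0,\alpha)$. It is *fast* if $\alpha\ge\lambda$.

We treat both regimes of DLS. In the *tied* regime the agent can run the arm alone (mode $D$) or the arm with its source (mode $A$). In the *pure* regime she can also run the source alone (mode $A^\dagger$). Put $d=1$ in the tied regime and $d=0$ in the pure one. The *learning mode* is $A$ if $d=1$ and $A^\dagger$ if $d=0$.

A strategy is a sequence of stages. In each stage the agent runs one project in one mode until a stopping time. She may randomize, and may return to a project at no cost. The number of stages must be finite almost surely, and the expected cost must be finite. Rapid alternation takes the place of fractional intensities. The value $V$ is the supremum of expected payoffs.

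A *plan* for a project specifies a mode, possibly at random, after each history of that project alone. An *index rule* fixes a plan for each project without reference to the others. It uses indices only to decide which plan to advance and when to quit.

## 3. Analysis

Let $v(\gamma,m)$ be the value of one project on its own, at belief $\gamma$ and prize $m$. By truncation, strategies of bounded duration suffice, and their payoffs are affine in $\gamma$ and in $m$. Hence $v$ is convex and continuous in each argument, with $0\le v\le\gamma m$. For any initial segment of a strategy, ending at time $\tau$,

$$v(\gamma,m)\ \ge\ \mathbb E\big[m\mathbf 1_{\text{success}}-\text{cost}+v(\gamma_\tau,m)\mathbf 1_{\text{no success}}\big].\tag{1}$$

This holds because, by continuity, finitely many continuation strategies suffice to be nearly optimal at all beliefs. The belief $\gamma_t$ is a martingale, equal to one after a success.

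Write $L=\gamma/(1-\gamma)$ and $\ell=\log L$. Let $t^D$ and $t^A$ be the cumulative times for which the arm and the source are on, and let $T$ be the final time. In state $\mathcal G$ the expected cost of the arm is $a$ times the probability of success. Thus $v=0$ for $m\le a$. For $m>a$, a change of measure bounds the payoff of any strategy by

$$\gamma(m-a)-(1-\gamma)\,\mathbb E_{\mathcal B}\Big[c\,t^D_T+k\int_0^T(1+L_t)\,dt^A+(m-a)L_T\Big].\tag{2}$$

Equality holds if conclusive good news is followed by $D$ until success.

Put $r_s=\alpha_s/\beta_s$ when $\beta_s>0$. In state $\mathcal B$ the source moves the odds according to the generator

$$\mathcal Lf=\tfrac12\sigma^2L^2f''-\sum_s(\alpha_s-\beta_s)Lf'+\sum_{s:\,\beta_s>0}\beta_s\big(f(r_sL)-f(L)\big),\tag{3}$$

and the arm adds $-\lambda Lf'$.

### 3.1. Sources without bad-news jumps

For such a source the relative entropy rate of $\mathcal B$ with respect to $\mathcal G$,

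$$I=\tfrac12\sigma^2+\sum_s(\alpha_s-\beta_s)-\sum_{s:\,\beta_s>0}\beta_s\log r_s,$$

is positive and finite. It is the expected rate at which the source lowers $\ell$ in state $\mathcal B$. For positive information, $I=\alpha$.

By convexity, $v(\cdot,m)$ vanishes exactly on an interval $[0,\gamma_Q(m)]$, and $\gamma_Q$ is nonincreasing. The *index* of the project is its break-even prize,

$$M(\gamma)=\max\{m:v(\gamma,m)=0\}.$$

Thus $M(\gamma)<m$ if and only if $\gamma>\gamma_Q(m)$. A *descent* from $\gamma$ to $g<\gamma$ is a strategy that works on the project until it succeeds or the belief first equals $g$.

**Lemma 1.** *Suppose the source has no bad-news jump. Then:*

*(i) every descent from $\gamma$ to $g$ fails with probability $(1-\gamma)/(1-g)$;*

*(ii) $\gamma_Q(m)>0$;*

*(iii) if $\gamma>\gamma_Q(m)$, then $v(\gamma,m)$ is the supremum of the payoffs of descents to $\gamma_Q(m)$.*

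*Proof.* Part (i) is optional stopping for the belief martingale.

For (ii), in state $\mathcal B$ the log odds fall at an expected rate of at most $\lambda+I$. Jensen's inequality gives $\mathbb E_{\mathcal B}L_T\ge L\,(1-(\lambda+I)\mathbb E_{\mathcal B}T)$. The probability of success is therefore at most

$$\gamma-(1-\gamma)\mathbb E_{\mathcal B}L_T\le\gamma(\lambda+I)\mathbb E_{\mathcal B}T.$$

The expected cost is at least $(1-\gamma)\min\{c,k\}\mathbb E_{\mathcal B}T$, so $v=0$ for small $\gamma$.

For (iii), put $g=\gamma_Q(m)$ and take an $\epsilon$-optimal strategy. The belief cannot fall below $g$ without hitting it, and $v(g,m)=0$. We may therefore stop the strategy at $g$ without loss. It now quits only at beliefs $\gamma_T\ge g$, and (1) gives $\mathbb E[v(\gamma_T,m)\mathbf 1_{\text{quit}}]\le\epsilon$.

Turn it into a descent by running $D$ from $\gamma_T$ to $g$ instead of quitting. The added payoff is a continuous function of $\gamma_T\in[g,1]$ that vanishes at $g$. Since $v(\cdot,m)$ is continuous and positive on $(g,1]$, the expected added payoff tends to zero with $\epsilon$. ∎

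Part (i) drives the result. The choice of modes changes the cost of a descent but not its chance of success, so the cheapest descent is best whatever a success is worth. Define the failure probability

$$S(\gamma,m)=\begin{cases}1&\text{if }\gamma\le\gamma_Q(m),\\[2pt](1-\gamma)/(1-\gamma_Q(m))&\text{otherwise.}\end{cases}$$

By Lemma 1, $1-S(\gamma,m)$ is a subgradient of $v(\gamma,\cdot)$ at $m$. Hence

$$v(\gamma,m)=\int_0^m\big(1-S(\gamma,m')\big)\,dm'.\tag{4}$$

The *index rule with step $\Delta$* has a round for each level $m_j=j\Delta\le\pi$. In round $j$ it visits each project whose current index is below $m_j$, and performs a descent to that project's cutoff $\gamma_Q(m_j)$. The descent is chosen to have a nonnegative payoff at prize $m_j$, which Lemma 1(iii) permits. After the last round the agent quits.

The plan for a project depends neither on $\pi$ nor on the other projects. The rule always starts its next descent on a project whose index is within $\Delta$ of the lowest.

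**Proposition 1.** *Suppose no source has a bad-news jump. In either regime,*

$$V=\int_0^\pi\Big(1-\prod_{i=1}^nS_i(\gamma_i,m)\Big)\,dm,\tag{5}$$

*and the index rule with step $\Delta\in(0,\pi)$ earns at least $V-\Delta$.*

*Proof.* Call the integral $W(\gamma_1,\dots,\gamma_n)$. Fix $i$ and the beliefs about the other projects. Let $Y\in[0,\pi]$ be a random variable with $\Pr(Y>m)=\prod_{j\ne i}S_j(\gamma_j,m)$ for almost all $m<\pi$. By (4),

$$W=\mathbb E_Y\big[\pi-Y+v_i(\gamma_i,Y)\big].$$

Apply (1) at prize $Y$ to a stage on project $i$, and average over $Y$. This shows that $W$ is at least the expected payoff of the stage when failure is rewarded with the new value of $W$. Since $W$ is bounded and nonnegative, iterating over stages gives $V\le W$.

Conversely, put $F(m)=\prod_iS_i(\gamma_i,m)$, evaluated at the priors. The probabilities in Lemma 1(i) telescope, so the index rule completes round $j$ without success with probability $F(m_j)$. Each descent in round $j$ costs, in expectation, at most $m_j$ times its probability of success. The payoff is therefore at least

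$$\sum_{j\ge1:\ m_j\le\pi}(\pi-m_j)\big(F(m_{j-1})-F(m_j)\big)\ \ge\ \int_0^{\pi-\Delta}(1-F(m))\,dm\ \ge\ W-\Delta.$$

The first inequality is summation by parts, using that $F$ is nonincreasing and $F(0)=1$. Letting $\Delta\to0$ gives $V=W$. ∎

It remains to find the index and the cheapest descent. In state $\mathcal B$ the arm lowers $\ell$ by one unit at cost $a$. By (2), the source does so at cost $k(1+L)/I$. This suggests using the source exactly when the belief is below

$$\gamma_A=1-\frac{k/I}{c/\lambda}.$$

The index must also allow for false hopes, since a bad project may look better before it looks worse. Let $Z=\sup_{t\ge0}(\ell_t-\ell_0)$ when the learning mode is run forever in state $\mathcal B$.

**Proposition 2.** *Suppose the source has no bad-news jump. In either regime, the least expected cost of a descent is approached by using $D$ above $\gamma_A$ and the learning mode below it, with a vanishing switching band. For $0<\gamma<1$,*

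$$M(\gamma)=a+\frac1L\,\mathbb E\min\Big\{a,\ \frac{dc+k(1+Le^Z)}{d\lambda+I}\Big\}.\tag{6}$$

*Proof.* Put $I_d=d\lambda+I$ and $\varphi(\ell)=(dc+k(1+e^\ell))/I_d$. Then $\varphi\le a$ exactly when $\gamma\le\gamma_A$. Define

$$q(\ell)=\mathbb E\min\{a,\varphi(\ell+Z)\},$$

and let $R(\ell)$ be an antiderivative of $q$. By (3), the generator of the learning mode in state $\mathcal B$ sends $R$ to $-\mathcal Aq$, where

$$\mathcal Aq=\mu q-\tfrac12\sigma^2q'-Hq,\qquad Hq(\ell)=\sum_{s:\,\beta_s>0}\beta_s\int_0^{\log r_s}q(\ell+y)\,dy,$$

and $\mu=\frac12\sigma^2+\sum_s(\alpha_s-\beta_s)+d\lambda$. We first show that

$$\mathcal Aq=I_d\min\{a,\varphi\}.\tag{7}$$

Let $Gf(\ell)=\mathbb Ef(\ell+\zeta)/\mu$, where $\zeta$ is exponential with mean $\sigma^2/(2\mu)$, or zero if $\sigma=0$. On bounded continuous functions, $GH$ is a positive operator of norm $1-I_d/\mu<1$. Hence $p=\sum_{j\ge0}(GH)^jGf$ converges uniformly and satisfies $p=G(f+Hp)$. It follows that $\mathcal Ap=f$, and that $p'$ is bounded and continuous if $\sigma>0$.

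The map from $f$ to $p(\ell)$ integrates $f(\ell+\cdot)$ against a positive measure with Laplace transform

$$\Big(\mu+\tfrac12\sigma^2u-\sum_{s:\,\beta_s>0}\beta_s\frac{1-r_s^{-u}}{u}\Big)^{-1}=\frac{u}{\psi(u)},\qquad \psi(u)=\log\mathbb E_{\mathcal B}\,e^{-u(\ell_1-\ell_0)}.$$

We now use the generalized Pollaczek–Khinchine formula (Zolotarev, 1964). For a Lévy process started at zero, without downward jumps, with mean rate $-I_d<0$ and with exponent $\psi$ as above, it states that the supremum has Laplace transform $I_du/\psi(u)$. Therefore $p(\ell)=\mathbb Ef(\ell+Z)/I_d$, which proves (7).

Now add the drift of $R$ to the flow cost inside the expectation in (2).

- In mode $D$ the sum is $\lambda(a-q)\ge0$. It is zero above $\gamma_A$, because $Z\ge0$.
- In the learning mode it is $I_d(\varphi-\min\{a,\varphi\})\ge0$. It is zero below $\gamma_A$.
- In mode $A$ of the pure regime it is the total of these two expressions.

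By Dynkin's formula, for any descent to a belief $g$ with odds $L_g=e^{\ell_g}$, the expectation in (2) is at least

$$R(\ell)-R(\ell_g)+(m-a)L_g.\tag{8}$$

To approach this bound, run the learning mode until the belief is at least $\gamma_A$, then run $D$ until the log odds are $\epsilon$ below those of $\gamma_A$, and repeat. If $\gamma_A\le0$, use only $D$. The sums listed above then tend to zero uniformly with $\epsilon$, while $\mathbb E_{\mathcal B}T\le(\ell-\ell_g)/\min\{\lambda,I_d\}$. All descents to $g$ have the same probability of success, so these also approach the least cost.

The derivative of (8) in $\ell_g$ is $(m-a)L_g-q(\ell_g)$, and $q(\ell)e^{-\ell}$ is strictly decreasing. By Lemma 1, quitting is therefore optimal at $\ell$ exactly when $m\le a+q(\ell)/L$. This is (6). ∎

For positive information $Z=0$, and the thresholds of DLS are recovered. In the pure regime, for $\gamma<\gamma_A$, formula (6) gives

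$$M=a+\frac{k}{I\gamma}\quad\text{(positive information)},\qquad M=a+\frac{k}{I\gamma}+\frac kI\log\frac{L_A}{L}\quad\text{(Brownian source)},$$

where $L_A$ denotes the odds of $\gamma_A$. These are the two extreme cases.

**Corollary 1.** *Suppose no source has a bad-news jump.*

*(i) Vary the source of one project within this class, keeping $k$ and $I$ fixed. Positive information maximizes $V$. In the pure regime, a Brownian source minimizes it.*

*(ii) If all sources are positive information and the parameters are rational, $V$ can be computed to $N$ binary digits in time polynomial in $N$ and the length of the input.*

*Proof.* A stochastically larger $Z$ raises $M$, hence raises $\gamma_Q$ and $S$, and so lowers (5). Always $Z\ge0$, with equality for positive information. The likelihood ratio is a supermartingale in state $\mathcal B$, so $\Pr(Z>x)\le e^{-x}$. Equality holds for a Brownian source when $d=0$. This proves (i).

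For (ii), formula (6) with $Z=0$ makes each $S_i$ piecewise a ratio of linear functions of $m$, with rational coefficients and at most two rational breakpoints. Partial fractions evaluate (5) as a rational number plus a rational combination of logarithms of rationals, all of polynomial length. ∎

### 3.2. Sources with bad-news jumps

Fast negative information shows what can go wrong. At a low prize, an optimistic agent runs the arm alone until she quits. At a high prize, DLS show that she halts the decline of her belief earlier and holds it there by testing. The two policies part ways before either has quit. We show that a conflict of this kind arises for every source with a bad-news jump that is ever worth using.

Let $V_D(\gamma,m)$ be the value of the arm alone. For $m>a$ it is abandoned at belief $a/m$, that is, at odds $L_m=a/(m-a)$. Equation (3) of DLS can be written as

$$V_D(\gamma,m)=\gamma(m-a)-(1-\gamma)\,a\,h(L/L_m),\qquad h(u)=\begin{cases}u&u\le1,\\1+\log u&u\ge1.\end{cases}$$

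Following DLS, the *benefit of information* $B(\gamma,m)$ is the drift that the source gives to $V_D$. Thus

$$B(\gamma,m)=(1-\gamma)\,a\,b(L/L_m),\qquad b=-\mathcal Lh,$$

where we take the right limit of $b$ at $u=1$, and set $B=0$ at $\gamma\in\{0,1\}$. Dynkin's formula gives, for every strategy,

$$V_D(\gamma,m)-\text{payoff}=\mathbb E\Big[\int(c-\gamma_t\lambda m)^+dt^D+\int\big(k-B(\gamma_t,m)\big)dt^A+V_D(\gamma_T,m)\mathbf 1_{\text{quit}}\Big].\tag{9}$$

Call the source *worth using* if $v(\gamma,m)>V_D(\gamma,m)$ for some $\gamma$ and $m$. The next lemma, proved in the appendix, describes the prize at which it first becomes so.

**Lemma 2.** *Suppose the source has a bad-news jump and is worth using. There is $m^*>a$ such that, with $L^*=L_{m^*}$:*

*(i) $v(\cdot,m)=V_D(\cdot,m)$ for $m\le m^*$, and $\sup_\gamma B(\gamma,m)<k$ for $a<m<m^*$;*

*(ii) at some odds $L^\circ\ge L^*$, the benefit $B(\cdot,m^*)$ is right-continuous and equals $k$, and some signal has $\beta_s>0$ and $r_sL^\circ<L^*$;*

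*(iii) for each $\gamma<a/m^*$, we have $v(\gamma,m)=0$ for all $m$ close enough to $m^*$.*

A *rival of cost $m$* is a project that is known to be good and has $c/\lambda=m$.

**Proposition 3.** *In either regime, suppose a project's source has a bad-news jump and is worth using. There are a prior $\hat\gamma$, costs $m<m'$ and a number $\eta>0$ with the following property. For every $\pi>m'$ and every plan for the project, there is a rival, of cost $m$ or $m'$, against which every strategy that follows the plan earns at most $V-\eta$.*

*Proof.* Take the signal $s$ of Lemma 2(ii) and choose $L'\in(r_sL^\circ,L^*)$. By part (iii), choose $m'>m^*$ such that $v(\cdot,m')$ vanishes at odds $L'$. Let $\hat\gamma$ have odds $\hat L>L^\circ$. Let $U(g)$ be the value, at prize $m'$, of running $D$ from $\hat\gamma$ to $g$ and then continuing optimally.

*Step 1: $U(a/m^*)<v(\hat\gamma,m')$.* Define $R$ by $v(\gamma,m')=\gamma(m'-a)-(1-\gamma)R(L)$. The function $R$ is concave. Because $D$ is feasible, $R(L)-a\log L$ is nonincreasing. If the claim fails, this difference is constant on $[L^*,\hat L]$.

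In that case consider $f(L)=R(L)-a\,h(L/L^*)$. It is constant on $[L^*,\hat L]$ and nonincreasing beyond. It is nondecreasing on $[0,L^*]$, since the concave function $R$ has right derivative $a/L^*$ at $L^*$. So $f$ is maximal on $[L^*,\hat L]$. Also $f(L)=(m'-m^*)L$ on $[0,L']$.

For $L$ slightly above $L^\circ$, the derivative terms of $\mathcal Lf$ vanish and all its jump terms are nonpositive. Keeping only signal $s$ gives

$$\mathcal Lf(L)\le-\beta_s(m'-m^*)(L'-r_sL).$$

As $L\downarrow L^\circ$ this bound stays away from zero, while $B(\gamma,m^*)\to k$. Hence, for some $L\in(L^*,\hat L)$,

$$k(1+L)+\mathcal LR(L)=(1+L)\big(k-B(\gamma,m^*)\big)+\mathcal Lf(L)<0.$$

But $R$ is smooth near this $L$, and (1) applied to a short spell of mode $A$ gives $c-\lambda LR'+k(1+L)+\mathcal LR\ge0$. Since $LR'=a$ there, we have a contradiction.

By continuity we can now fix $m\in(a,m^*)$ such that $g=a/m$ satisfies $g<\hat\gamma$ and $U(g)<v(\hat\gamma,m')$.

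*Step 2: no plan is nearly optimal at both prizes.* Suppose there is a sequence of plans, each with randomized stopping times $\tau$ and $\tau'$, whose payoffs at prizes $m$ and $m'$ tend to $v(\hat\gamma,m)$ and $v(\hat\gamma,m')$. Replacing the two times by their minimum and maximum leaves the total cost unchanged and cannot lower the total reward. So assume $\tau\le\tau'$.

By (9) and Lemma 2(i), each of

$$\mathbb E\,t^A_\tau,\qquad \mathbb E\int_0^\tau(g-\gamma_t)^+dt^D,\qquad \mathbb E\big[V_D(\gamma_\tau,m)\mathbf 1_{\text{no success}}\big]$$

tends to zero. The source gives $((g-\gamma)^+)^2$ a bounded drift, and the arm gives it a drift of at most $2\lambda(g-\gamma)^+$. The first two limits thus imply $\mathbb E((g-\gamma_\tau)^+)^2\to0$. With the third, they give $\mathbb E[|\gamma_\tau-g|\mathbf 1_{\text{no success}}]\to0$.

By the martingale property, the probability of no success by $\tau$ tends to $(1-\hat\gamma)/(1-g)$. The payoff of $\tau'$ at prize $m'$ is therefore, in the limit, at most

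$$V_D(\hat\gamma,m)+(m'-m)\frac{\hat\gamma-g}{1-g}+\frac{1-\hat\gamma}{1-g}\,v(g,m')=U(g).$$

This contradicts the choice of $m$. So there is $\eta>0$ such that every plan loses at least $\eta$ at one of the two prizes, however it is stopped.

*Step 3: prizes as rivals.* Expected spending on a rival of cost $m$ is at least $m$ times the probability that the rival succeeds. The payoff with two projects is therefore at most $\pi-m$ plus the first project's own payoff at prize $m$. The rival's randomness serves only to randomize the time at which the first project is stopped. Using the rival last shows that $V=\pi-m+v(\hat\gamma,m)$. The same holds for $m'$, and Step 2 completes the proof. ∎

A source that is never worth using can be discarded without changing the project's value at any prize. For all other sources, Propositions 1 and 3 together say that one plan serves against all rivals, at all priors and prizes and up to an arbitrarily small loss, if and only if there is no bad-news jump.

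### 3.3. Negative information acquisition

The failure of index rules does not by itself make a problem hard. For negative information we can show more. Consider long-shot projects for which two treatments are almost equally good: run the arm for a while without testing, or test until the project is resolved. Two projects get in each other's way less if they are treated differently. The agent therefore wants to divide her projects into two equally promising groups and test only one group. Finding such a division is the Partition problem.

**Proposition 4.** *In either regime, suppose all sources are fast negative information and all parameters are rational numbers written in binary. Computing $V$ to $N$ binary digits, with $N$ given in unary, is NP-hard.*

Partition asks whether positive integers $w_1,\dots,w_n$ with sum $w$ can be split into two groups with equal sums. It is NP-complete (Karp, 1972), and we may assume that $w$ exceeds any fixed constant. Put

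$$\varepsilon=w^{-3},\qquad\varepsilon_j=\varepsilon w_j/w,\qquad\tilde\varepsilon=\varepsilon\log(1/\varepsilon).$$

All constants in $O(\cdot)$ below are absolute. Let $\pi=e$. Give project $j$ prior odds $\varepsilon_j$, negative information with rate $\alpha=\varepsilon^{-2}$, and

$$\lambda_j=1,\qquad c_j=\varepsilon_j,\qquad k_j=\alpha\varepsilon_j\kappa_j.$$

Here $\kappa_j\in(1,2)$ is the solution of

$$\kappa_j+\eta_j+\delta_j=\rho_j,\tag{10}$$

where

$$z_j^*=-\log(\varepsilon_j\kappa_j),\quad\eta_j=\varepsilon_j\kappa_j(2+z_j^*),\quad\delta_j=\frac{\varepsilon-\varepsilon_j}{2e},\quad\rho_j=1+\log(e-\varepsilon_j).$$

The left side of (10) has slope at least one in $\kappa_j$ and crosses $\rho_j$ in $(1,2)$. Both $\eta_j$ and $2-\kappa_j$ are $O(\tilde\varepsilon)$.

Let $x_j$ be the time spent on arm $j$, and let $z_j$ be $\alpha$ times the time spent on its source. Spending on the project is $C_j=\varepsilon_j(x_j+\kappa_jz_j)$. We may assume that a project is dropped after bad news.

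Let $\mathbb E_\Theta$ and $\Pr_\Theta$ condition on $\Theta$ being the set of good projects, and put $P_0=\prod_j(1+\varepsilon_j)^{-1}$. The payoff of a strategy is $e(1-P_0)-P_0\Phi$, where

$$\Phi=\sum_\Theta\Big(\prod_{i\in\Theta}\varepsilon_i\Big)\Big(\sum_j\mathbb E_\Theta C_j+e\,\mathbf 1_{\Theta\ne\emptyset}{\Pr}_\Theta(\text{quit})\Big).$$

Split this sum as $\Phi=\sum_j\varepsilon_j\Phi_j+\sum_{i<j}\varepsilon_i\varepsilon_j\Phi_{ij}+\Phi_{\rm rest}$, with

$$\Phi_j=\frac{\mathbb E_\emptyset C_j}{\varepsilon_j}+\mathbb E_{\{j\}}C_j+e\,{\Pr}_{\{j\}}(\text{quit}),\qquad \Phi_{ij}=\frac{\mathbb E_{\{i\}}C_j}{\varepsilon_j}+\frac{\mathbb E_{\{j\}}C_i}{\varepsilon_i}+e\,{\Pr}_{\{i,j\}}(\text{quit}).$$

The remainder $\Phi_{\rm rest}\ge0$ contains the costs with $|\Theta|\ge2$ and the quitting terms with $|\Theta|\ge3$. Define

$$\Gamma(0,0)=2-1/e,\qquad\Gamma(0,1)=\Gamma(1,0)=1+\log2,\qquad\Gamma(1,1)=2.$$

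The following two lemmas are proved in the appendix. The first applies to every adaptive strategy.

**Lemma 3.** *Take any strategy in the pure regime. Let $\xi_j$ indicate that bad news on project $j$ arrives, and let $x_j$ take its final value. Then*

$$\Phi_j\ge\varepsilon_j+\rho_j+\mathbb E_\emptyset\big[\varepsilon\xi_jx_j-\delta_j\xi_j\big]-O(\varepsilon\tilde\varepsilon),$$

$$\Phi_{ij}\ge\mathbb E_\emptyset\big[\Gamma(\xi_i,\xi_j)-\xi_ix_i-\xi_jx_j\big]-O(\tilde\varepsilon).$$

**Lemma 4.** *For each $\xi\in\{0,1\}^n$, some strategy in the tied regime has*

$$\Phi_j\le\varepsilon_j+\rho_j-\delta_j\xi_j+O(\varepsilon^2),\qquad\Phi_{ij}\le\Gamma(\xi_i,\xi_j)+O(\varepsilon),\qquad\Phi_{\rm rest}=O(\varepsilon^2\tilde\varepsilon).$$

*Proof of Proposition 4.* Add the bounds of Lemma 3 with their weights. The coefficient of $\xi_jx_j$ is $\varepsilon_j(\varepsilon-\sum_{i\ne j}\varepsilon_i)\ge0$, so these terms can be dropped. The choice of $\delta_j$ gives

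$$\sum_j\varepsilon_j\delta_j\xi_j=\sum_{i<j}\varepsilon_i\varepsilon_j\frac{\xi_i+\xi_j}{2e}.$$

Moreover,

$$\Gamma(\xi_i,\xi_j)-\frac{\xi_i+\xi_j}{2e}=2-\frac1e-\chi\,\mathbf 1_{\xi_i\ne\xi_j},\qquad\chi=1-\log2-\frac1{2e}>0.12.$$

Put $y(\xi)=\sum_j\varepsilon_j\xi_j$ and $\Phi^0=\sum_j\varepsilon_j(\varepsilon_j+\rho_j)+(2-1/e)\sum_{i<j}\varepsilon_i\varepsilon_j$. Every tied strategy is available in the pure regime. The two lemmas therefore give, in both regimes,

$$\inf\Phi=\Phi^0-\chi\max_\xi\,y(\xi)\big(\varepsilon-y(\xi)\big)+O(\varepsilon^2\tilde\varepsilon).$$

The maximum is $\varepsilon^2/4$ if an equal split exists, and at most $\varepsilon^2(1-w^{-2})/4$ otherwise. Since $\tilde\varepsilon=O(w^{-3}\log w)$ and $P_0\ge1/2$, knowing $V$ to within $O(\varepsilon^3)$ decides between the two cases.

Finally, replace $\pi$ and each $k_j$ by rationals with relative error at most $\varepsilon^3$. These can be found in polynomial time, using bisection in (10), and so can $\Phi^0$ to the same accuracy. Rounding changes $V$ by $O(\varepsilon^3)$, because a strategy with a nonnegative payoff has expected cost at most $\pi$. ∎

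## 4. Discussion

With one project, DLS show that positive and negative information differ in when they are bought. With many, they also differ in whether the purchase can be delegated. In the absence of bad-news jumps, each project manager can follow the threshold $\gamma_A$ and report one number to headquarters. With such jumps, the right time to buy information can depend on the rest of the portfolio.

Two limits deserve mention. First, Proposition 1 relies on the absence of discounting. With discounting, two descents to the same belief differ in how long they delay other projects as well as in cost, and our argument does not apply. Second, Proposition 4 concerns fast negative information, and the gap in its reduction is exponentially small in the length of the input. It does not rule out good approximations. We have not determined the complexity for slow negative information, or for inconclusive bad news, although Proposition 3 rules out index rules for both whenever the source is worth using.

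## Appendix

**Proof of Lemma 2.** From (3),

$$b(u)=\sum_s\alpha_su-\sum_{s:\,\beta_s>0}\beta_sh(r_su)\qquad(u<1),$$

$$b(u)=\tfrac12\sigma^2+\sum_s(\alpha_s-\beta_s)+\sum_{s:\,\beta_s>0}\beta_s\big(h(u)-h(r_su)\big)\qquad(u\ge1).$$

On $[0,1)$ the function $b$ is convex and nonnegative, with $b(0)=0$ and $b(1-)\le b(1)$. Hence

$$b(u)\le u\,b(1)\qquad(u<1).\tag{11}$$

On $[1,\infty)$ it is continuous and grows at most logarithmically, and

$$u\,b'(u)=\sum_{s:\,\beta_s>0}\beta_s(1-r_su)^+\qquad(u>1).\tag{12}$$

A bad-news jump makes $b$ positive just above one. By (11), the largest benefit at prize $m$ is

$$\bar k(m)=\max_{u\ge1}\frac{a\,b(u)}{1+uL_m}.$$

This is continuous and strictly increasing in $m$, and tends to zero as $m\downarrow a$. By (9), $v(\cdot,m)=V_D(\cdot,m)$ whenever $\bar k(m)\le k$. As the source is worth using, there is a unique $m^*$ with $\bar k(m^*)=k$. This proves (i).

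For (ii), let $u^\circ\ge1$ attain the maximum at $m^*$, and put $L^\circ=u^\circ L^*$. If $u^\circ=1$, any bad-news jump has $r_su^\circ<1$. If $u^\circ>1$, the first-order condition is $a\,b'(u^\circ)=kL^*>0$, and (12) supplies such a signal.

For (iii), fix $\gamma<\gamma'<a/m^*$. At prize $m^*$ both integrands in (9) are nonnegative. On $[0,\gamma']$ they are at least some $\nu>0$; for the second integrand this follows from (11). Let $\tau$ be the time at which the belief first exceeds $\gamma'$ or the strategy ends. Since $V_D(\gamma,m^*)=0$, the payoff at $m^*$ is at most $-\nu\,\mathbb E\tau$.

The variance of the belief grows at a rate bounded by some constant $K$, so

$$\Pr(\text{success})\le\Pr(\gamma_\tau\ge\gamma')\le\frac{K\,\mathbb E\tau}{(\gamma'-\gamma)^2}.$$

No strategy has a positive payoff when $m-m^*\le\nu(\gamma'-\gamma)^2/K$. ∎

**Proof of Lemma 3.** *One project.* In the states $\emptyset$ and $\{j\}$ all other projects are bad. Condition on the amounts of testing at which their news would arrive, and on the agent's randomization. Until it produces news or a success, project $j$ then follows a fixed increasing path in the $(x,z)$ plane. Let the path end at $(\bar x,\bar z)$, and write it as $x(z)$. After integrating $\int e^{-z}dx$ by parts, the conditional value of $\Phi_j-\varepsilon_j$ is

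$$\omega=\kappa_j(1-e^{-\bar z})+\int_0^{\bar z}\big(x(z)e^{-z}+\varepsilon_j\kappa_je^{-x(z)}\big)dz+\bar xe^{-\bar z}+(e-\varepsilon_j)e^{-\bar x}.\tag{13}$$

In state $\emptyset$ the conditional mean of $\xi_j$ is $1-e^{-\bar z}$, and that of $\xi_jx_j$ is $J=\int_0^{\bar z}x(z)e^{-z}dz$.

Minimizing over $\bar x$ shows that the last two terms of (13) sum to at least $e^{-\bar z}(\rho_j+\bar z)$. The integrand is minimized over $x\ge0$ at $x=(z-z_j^*)^+$, with minimum

$$f(z)=\begin{cases}e^{-z_j^*}&z\le z_j^*,\\ e^{-z}(1+z-z_j^*)&z\ge z_j^*.\end{cases}$$

The function $z\mapsto e^z\int_z^\infty f$ equals $\eta_j$ at zero. Its derivative is $e^{z-z_j^*}(1+z_j^*-z)\le1$ below $z_j^*$, and one above. Thus $\int_{\bar z}^\infty f\le e^{-\bar z}(\eta_j+\bar z)$. Using (10),

$$\begin{aligned}\omega-\varepsilon J&\ge\kappa_j(1-e^{-\bar z})+(1-\varepsilon)\int_0^{\bar z}f+e^{-\bar z}(\kappa_j+\eta_j+\delta_j+\bar z)\\&\ge\kappa_j+\eta_j+\delta_je^{-\bar z}-\varepsilon\eta_j\\&=\rho_j-\delta_j(1-e^{-\bar z})-\varepsilon\eta_j.\end{aligned}$$

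Averaging gives the first bound.

*Two projects.* Let $N_i(t)$ indicate that bad news on project $i$ has arrived by time $t$. Histories without success in state $\Theta$ have density $\prod_{i\in\Theta}e^{z_i-x_i}(1-N_i)$ relative to state $\emptyset$. Each factor is at least $u_i=e^{-x_i}(1-N_i)$. In state $\emptyset$ the compensator of $N_i$ is $z_i$. Hence $\Phi_{ij}\ge\mathbb E_\emptyset K_{ij}$, where

$$K_{ij}=\int u_i\,(dx_j+\kappa_j\,dN_j)+\int u_j\,(dx_i+\kappa_i\,dN_i)+e\,u_i(T)u_j(T).$$

We bound $K_{ij}$ on each realized history. Draw independent unit exponentials $E_i$ and $E_j$. Say that project $i$ *ends* when $x_i$ reaches $E_i$ or its news arrives, whichever comes first. Give it the price $e^{E_i}$ in the first case and $\kappa_ie^{x_i}$ in the second, and do the same for $j$. Then $u_i$ is the probability that $i$ has not yet ended. It follows that $K_{ij}$ is the expected price of the first project to end, with price $e$ if neither does.

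Put $Y_i=e^{E_i}$ if $\xi_i=0$, and $Y_i=2$ if $\xi_i=1$. The price of $i$ is at least $Y_i-O(\tilde\varepsilon)$, unless $\xi_i=1$ and $E_i\le x_i(T)$. That exception has probability at most $\xi_ix_i(T)$, and the price is then at least $Y_i-1$. Therefore

$$K_{ij}\ge\mathbb E\min\{Y_i,Y_j,e\}-\xi_ix_i(T)-\xi_jx_j(T)-O(\tilde\varepsilon).$$

Since $\Pr(e^{E_i}>m)=\min\{1,1/m\}$, integration over $m\in[0,e]$ shows that the expectation equals $\Gamma(\xi_i,\xi_j)$. ∎

**Proof of Lemma 4.** Call project $j$ *tested* if $\xi_j=1$. The strategy has three phases.

1. Run the arms of the untested projects in rotation, in steps of at most $\varepsilon$, until each has $x_j=\log2$.
2. Take the tested projects in turn, each until success or bad news. Use mode $A$, but whenever $z_j-x_j$ reaches $z_j^*$, run $D$ for time $\varepsilon^2$.
3. Resume the rotation until each untested project has $x_j=1$, and then quit.

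For an untested project, (13) gives $\omega=2-\varepsilon_j/e=\rho_j+O(\varepsilon^2)$. For a tested one the path is unbounded and satisfies

$$0\le x(z)-(z-z_j^*)^+\le\varepsilon^2(1+z).$$

Hence $\omega\le\kappa_j+\eta_j+2\varepsilon^2=\rho_j-\delta_j+2\varepsilon^2$. This proves the bound on $\Phi_j$. The same path shows that a tested project, once reached, has expected cost at most $\varepsilon_j(2+O(\varepsilon))$ if it is bad. If it is good, it succeeds with probability one, at expected cost at most $\varepsilon_j(3+2z_j^*)=O(\tilde\varepsilon)$.

Up to $O(\varepsilon)$, the pair terms are bounded as follows.

- If neither project is tested, $\Phi_{ij}=2\int_0^1e^{-x}dx+e\cdot e^{-2}=2-1/e$.
- Suppose only $i$ is tested. When $i$ alone is good, arm $j$ runs for time $\log2$. When $j$ alone is good, project $i$ is reached with probability $1/2$. When both are good the agent never quits. So $\Phi_{ij}\le\log2+1$.
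- If both are tested, the later one is never reached when the earlier one is good. So $\Phi_{ij}\le2$.

Finally, the expected total cost in a state $\Theta\neq\emptyset$ is $O(|\Theta|\tilde\varepsilon)$, and the weights of the states with $|\Theta|=r$ sum to at most $\varepsilon^r/r!$. Hence $\Phi_{\rm rest}=O(\varepsilon^2\tilde\varepsilon)$. ∎
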